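# Wide flat minima in two-layer neural networks without the replica method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baldassi, Pittorino and Zecchina found that the tree committee machine with continuous weights, trained on random patterns, has wide flat minima (WFM). Their derivation rests on a replica ansatz and on numerical saddle point calculations. We give a short geometric proof, valid for any number $K$ of hidden units and any load below capacity. A convex cell of solutions with exponential volume contains a point with positive margin, and Šidák's inequality shows that the loss is flat around that point. We also show that the further prediction of WFM at all finite loads as $K\to\infty$ is false, because the capacity is bounded in $K$, and we prove a corrected version of it.

## I. Introduction

The minimizers of a non-convex loss can differ greatly in how well they tolerate perturbations of the weights. The local entropy, introduced for discrete weights by Baldassi et al. (2015), measures this tolerance through the density of other minimizers nearby.

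Baldassi, Pittorino and Zecchina (2020), hereafter BPZ, extended the notion to continuous weights. Their central result is that the normalized local entropy of the tree committee machine tends to zero at short distances, even at loads where the solution space is clustered. They obtain it from a non-rigorous one-step replica symmetry breaking computation, evaluated numerically for $K=3$ and $K\to\infty$. We know of no earlier proof. Our results are the following.

(i) For every $K$, WFM exist whenever the volume of the solutions is at least $e^{-O(N)}$, that is, below capacity. This condition is also necessary. The proof takes two short lemmas (secs. II C and II D).

(ii) The capacity lies between two positive constants independent of $K$. The statement of BPZ that WFM survive at every finite load for large $K$ therefore cannot hold, and neither can the growth $\alpha_c\propto\sqrt{\ln K}$ predicted by Monasson and Zecchina (1995).

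(iii) WFM do persist as $K\to\infty$ at every load where the entropy per weight stays finite. This separate argument is in the Appendix and is not needed for (i).

The idea that flat regions surround high-margin solutions is due to Baldassi et al. (2021), who developed it with replicas. The closest rigorous results concern binary perceptrons. Abbe, Li and Sly (2022) construct wide clusters around such solutions. Barbier et al. (2023) compute their local entropy at small load under a concentration assumption. Solutions with positive margin are shown to exist below the threshold in arXiv:2612.24697, Prop. 16. Our decomposition by internal representations is that of Monasson and Zecchina (1995). The block estimate in Lemma 1 comes from compressed sensing (Candès, Romberg and Tao, 2006), and Šidák's inequality is used as in discrepancy theory (Giannopoulos, 1997).

We do not derive the numerical curves of BPZ or the numerical value of the capacity. Their results on the cross-entropy and on algorithms are not treated here.

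## II. WFM exist in tree-like networks at every load below capacity

### A. The network and its capacity

Let $K$ be odd, $N=Kn$ and $M=\lfloor\alpha N\rfloor$. The weights $W=(w_1,\dots,w_K)$ range over a product of $K$ spheres of radius $\sqrt n$ in $\mathbb R^n$, with uniform probability measure $\nu$. The entries of the patterns $\xi^\mu_\ell\in\{\pm1\}^n$ and the labels $\sigma^\mu$, for $\mu\le M$, are independent unbiased signs. The fields and votes of the hidden units are

$$x_\ell^\mu=\frac{w_\ell\cdot\xi_\ell^\mu}{\sqrt n},\qquad \tau_\ell^\mu=\operatorname{sign}x_\ell^\mu .$$

We call $W$ a *solution* if no field vanishes and $\operatorname{sign}\sum_\ell\tau_\ell^\mu=\sigma^\mu$ for every $\mu$. The array $(\tau_\ell^\mu)$ is its *internal representation*. Let $V$ be the $\nu$-measure of the set of solutions.

We write $|\cdot|$ for the Euclidean norm. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $K$ and $\alpha$. Following Gardner (1988), we define the capacity through the typical volume:

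$$\alpha_c(K)=\sup\{\alpha:\ \text{for some } C,\ V\ge e^{-CN}\ \text{w.h.p.}\}.$$

The replica estimate is $\alpha_c(3)\simeq3.02$ (Barkai, Hansel and Sompolinsky, 1992).

### B. Local entropy

Consider $y$ real replicas of the weights, drawn uniformly subject to $w_\ell^a\cdot w_\ell^b=nq$ for all $\ell$ and all $a\ne b$. By rotational invariance they can be generated, independently in each unit, as

$$w_\ell^a=\sqrt q\,u_\ell+\sqrt{1-q}\,z_\ell^a. \tag{1}$$

Here $U=(u_1,\dots,u_K)$ has law $\nu$, and $z_\ell^a$ is uniform among the vectors of norm $\sqrt n$ orthogonal to $u_\ell,z_\ell^1,\dots,z_\ell^{a-1}$. Let $F_y(q)$ be the probability, for given patterns, that all $y$ replicas are solutions. The *normalized local entropy* is

$$\mathscr V_1(q,y)=\frac1{Ny}\ln F_y(q)\le0 .$$

If each $z_\ell^a$ is only required to be orthogonal to $u_\ell$, the replicas are instead drawn independently at a fixed distance from the reference $U$. We denote the corresponding quantities by $\tilde F_y$ and $\tilde{\mathscr V}_1$. BPZ treat the two versions as equivalent. Their criterion for WFM is that the normalized local entropy tends to zero when $N\to\infty$, then $y\to\infty$, then $q\to1$.

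**Theorem 1.** *Fix $K$ and $\alpha,C>0$. There are constants $c,C'>0$ and $q_0<1$ for which the following holds w.h.p. If $V\ge e^{-CN}$, then for all $q_0\le q<1$ and $1\le y\le n/2$,*

$$\mathscr V_1(q,y)\ \ge\ -2\alpha K\,e^{-c/(1-q)}-\frac{C'}{y}. \tag{2}$$

*The same bound holds for $\tilde{\mathscr V}_1$. In particular, WFM exist for every $\alpha<\alpha_c(K)$.*

For large $y$ the curve is thus flat to all orders at $q=1$. The hypothesis cannot be weakened. Each replica has law $\nu$, so $F_y,\tilde F_y\le V$, and a finite local entropy at even one pair $(q,y)$ forces $V\ge e^{-O(N)}$.

The proof uses two standard facts.

*Restricted isometry* (Baraniuk et al., 2008, Thm. 5.2). There is $\gamma=\gamma(\alpha,K)>0$ such that, w.h.p., in each unit the vectors $b^\mu=\xi_\ell^\mu/\sqrt n$ satisfy

$$\tfrac12|\lambda|\le\Big|\sum_\mu\lambda_\mu b^\mu\Big|\le2|\lambda| \tag{3}$$

for all $\lambda\in\mathbb R^M$ with at most $k=\lceil\gamma n\rceil$ nonzero entries. We may take $k\le\min(n,M)$. Changing the signs of the $b^\mu$ preserves (3), which is the only property of the patterns that the proof needs.

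*Šidák's inequality* (Šidák, 1967). Centered jointly Gaussian variables satisfy $P(|g_\mu|\le t\text{ for all }\mu)\ge\prod_\mu P(|g_\mu|\le t)$.

### C. A cell of exponential volume has a positive margin

**Lemma 1.** *Let $b^1,\dots,b^M$ satisfy (3), with $M\le Bn$. Suppose the cone $\{w:\ b^\mu\cdot w>0\text{ for all }\mu\}$ occupies a fraction at least $e^{-Bn}$ of the sphere. Then some $u^*$ of norm $\sqrt n$ has $b^\mu\cdot u^*\ge\kappa$ for all $\mu$, where $\kappa>0$ depends only on $B$ and $\gamma$.*

*Proof.* We first find a point of the cone with few small fields. Let $g$ be a standard Gaussian vector and $j=\lceil k/100\rceil$. By (3), any $j$ of the variables $b^\mu\cdot g$ have covariance at least $\frac14I$, so their joint density is at most $1$. The probability that $j$ or more of them lie in $(-\delta,\delta)$ is therefore at most $2^M(2\delta)^j$. Also $P(|g|>\sqrt n/\delta)\le2^{n/2}e^{-n/(4\delta^2)}$.

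For small $\delta=\delta(B,\gamma)<1$, these two bounds sum to less than $e^{-Bn}$. Hence the cone contains a point $w$ with $|w|\le\sqrt n/\delta$ for which $T=\{\mu:\ b^\mu\cdot w<\delta\}$ has at most $k/100$ elements.

Let $v=\sum_\mu\lambda_\mu b^\mu$, with $\lambda_\mu\ge0$ and $\sum_\mu\lambda_\mu=1$, be the point of the convex hull of the $b^\mu$ closest to the origin. Sort the entries of $\lambda$ in decreasing order and cut them into blocks $\lambda^{(0)},\lambda^{(1)},\dots$ of length $k$. Each entry of a block is at most the mean of the preceding block, so $\sum_{i\ge1}|\lambda^{(i)}|\le1/\sqrt k$. Applying (3) to each block gives $|\lambda^{(0)}|\le2|v|+4/\sqrt k$. Consequently

$$\sum_{\mu\in T}\lambda_\mu\le\frac{\sqrt k}{10}\,|\lambda^{(0)}|\le\sqrt n\,|v|+\frac12 .$$

All fields of $w$ are positive, so

$$\frac{\sqrt n\,|v|}{\delta}\ \ge\ w\cdot v\ \ge\ \delta\sum_{\mu\notin T}\lambda_\mu\ \ge\ \delta\Big(\frac12-\sqrt n\,|v|\Big).$$

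This gives $\sqrt n\,|v|\ge\delta^2/4$. The closest point satisfies $b^\mu\cdot v\ge|v|^2$ for every $\mu$, so we can take $u^*=\sqrt n\,v/|v|$ and $\kappa=\delta^2/4$. ∎

### D. The existence of wide flat minima

Fix $t_0\ge3$ with $2\alpha Ke^{-t_0^2/8}\le1/50$, and let $n\ge50$.

**Lemma 2.** *Let $b^1,\dots,b^M$ be unit vectors in $\mathbb R^n$. Let $z$ be uniform on the sphere of radius $\sqrt n$ in any subspace of dimension at least $n/2$. For $t\ge t_0$,*

$$P\big(|b^\mu\cdot z|\le t\text{ for all }\mu\big)\ \ge\ \tfrac12\exp\big(-2Me^{-t^2/8}\big).$$

*Proof.* Write $z=\sqrt n\,g/|g|$ with $g$ standard Gaussian in the subspace. By Šidák's inequality, all the $|b^\mu\cdot g|$ are at most $t/2$ with probability at least

$$(1-e^{-t^2/8})^M\ge\exp(-2Me^{-t^2/8})\ge e^{-n/50}.$$

The Chernoff bound gives $P(|g|<\sqrt n/2)\le e^{-n/25}\le\frac12e^{-n/50}$. Removing this event proves the claim. ∎

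*Proof of Theorem 1.* Assume (3) and $V\ge e^{-CN}$. There are at most $2^{KM}$ internal representations, so one of them, $\tau$, is shared by solutions of total measure at least $2^{-KM}e^{-CN}$. These solutions form a product of $K$ cones intersected with the spheres. In unit $\ell$ the cone has normals $b^\mu=\tau_\ell^\mu\xi_\ell^\mu/\sqrt n$. Each cone occupies a fraction at least $e^{-Bn}$ of its sphere, with $B=K(C+\alpha K)$. Fix a unit, and take $u^*$ and $\kappa$ from Lemma 1.

We first place the center $u$ in (1). Write $u=\cos\theta\,u^*+\sin\theta\,z$, where $z$ is uniform on the sphere orthogonal to $u^*$ and is independent of $\theta$. Choose $\theta_0\in(0,\pi/2)$ with $\kappa\cos\theta_0-t_0\sin\theta_0\ge\kappa/2$. The cap $\theta\le\theta_0$ has measure at least $e^{-O(n)}$. By Lemma 2 with $t=t_0$, there is a constant $C_1$ such that

$$P\big(b^\mu\cdot u\ge\kappa/2\text{ for all }\mu\big)\ge e^{-C_1n}.$$

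We then place the replicas. Set $t=\kappa/(8\sqrt{1-q})$, and choose $q_0\ge1/4$ so that $t\ge t_0$ for $q\ge q_0$. If $u$ is as above and all $|b^\mu\cdot z^a|\le t$, then $b^\mu\cdot w^a\ge\kappa/4-\kappa/8>0$, so $w^a$ lies in the cone. Apply Lemma 2 to $z^1,\dots,z^y$ in turn, each conditionally on the earlier vectors. The units are independent, so

$$F_y(q)\ \ge\ \Big[e^{-C_1n}\,2^{-y}\exp\big(-2yMe^{-t^2/8}\big)\Big]^K .$$

This is (2) with $c=\kappa^2/512$ and $C'=C_1+1$. The same argument applies to $\tilde F_y$. ∎

We add three remarks.

*Total overlap.* For fixed $y$ and $q$, nothing changes if only the total overlaps $W^a\cdot W^b=Nq$ are prescribed. The normalized Gram matrices $Q_\ell$ of the units then have density proportional to $\prod_\ell(\det Q_\ell)^{(n-y-1)/2}$. By strict concavity of $\ln\det$, they concentrate at their prescribed average $Q$. The replicas in unit $\ell$ are obtained from (1) by applying $Q_\ell^{1/2}Q^{-1/2}=I+o(1)$. In our construction the fields $b^\mu\cdot w^a$, $a\le y$, agree within a factor $3$, so they remain positive.

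*The centers are rare.* For Gaussian weights and an internal representation $\tau$ of solutions, let $f(t)=\ln P(\tau_\ell^\mu x_\ell^\mu>t\text{ for all }\mu,\ell)$. This function is concave, by log-concavity of the Gaussian measure. Since $\mathbb EV=2^{-M}$, w.h.p. $f(0)\le-\frac M2\ln2$ for every such $\tau$. Šidák's inequality gives $f(-L)\ge-\frac M4\ln2$ for a large constant $L$. Hence $f(\kappa/2)\le f(0)-\kappa M\ln2/(8L)$. Summing over $\tau$ shows that solutions with margin $\kappa$ form an exponentially small fraction of all solutions.

*Other devices.* The proof never uses the majority rule. At fixed $K$ it also applies to the parity machine below its capacity. The absence of WFM that BPZ find for that device thus depends on taking $K\to\infty$ first.

### E. Not all loads are attainable: the limit of many hidden units

**Theorem 2.**

*(a) There are absolute constants $0<\alpha_-\le\alpha_+<\infty$ such that, for every odd $K$, w.h.p. $V\ge e^{-N}$ if $\alpha\le\alpha_-$, and w.h.p. there is no solution if $\alpha>\alpha_+$.*

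*(b) Given $\alpha,C,\varepsilon>0$, there is $q_0<1$, independent of $K$, with the following property. For every odd $K$, every $q\in[q_0,1)$ and all large $N$, with probability at least $1-\varepsilon$,*

$$V\ge e^{-CN}\quad\Longrightarrow\quad\tilde{\mathscr V}_1(q,y)\ge-\varepsilon-\frac Cy\ \text{ for all }y\ge1 .$$

Since $\tilde F_y\le V$, part (b) covers every load at which WFM could exist in the limit $K\to\infty$. We prove the upper bound in (a) here and the rest in the Appendix. For earlier upper bounds see Mitchison and Durbin (1989), who obtain $O(\ln K)$, and Stojnic (2023). We use the fact that training cannot move the empirical distribution of the output far from its untrained distribution. Montanari and Zhou (2022) exploit a related principle.

*Proof of the upper bound.* The solution set is open, so it suffices to consider weights whose fields vanish nowhere on the hypercube. For such $W$, the total vote $X_W(\xi)=\sum_\ell\tau_\ell$ is a sum of $K$ independent unbiased signs. With $\phi(x)=\max(-x,0)$, Khintchine's inequality gives $\mathbb E\phi(\sigma X_W)=\frac12\mathbb E|X_W|\ge\sqrt K/4$. If a solution exists, then

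$$\Delta:=\sup_W\sum_\mu\Big[\mathbb E\phi(\sigma X_W)-\phi\big(\sigma^\mu X_W(\xi^\mu)\big)\Big]\ \ge\ \frac{M\sqrt K}4 .$$

Let $r_\mu$ be independent unbiased signs. A class of $\pm1$-valued functions of VC dimension $n$ satisfies $\mathbb E\sup_f\sum_\mu r_\mu f(\xi^\mu)\le C_0\sqrt{nM}$, with $C_0$ absolute. Half-spaces through the origin of $\mathbb R^n$ form such a class. Symmetrization and contraction for the 1-Lipschitz function $\phi$ give

$$\mathbb E\Delta\le2\,\mathbb E\sup_W\sum_\mu r_\mu X_W(\xi^\mu)=2K\,\mathbb E\sup_w\sum_\mu r_\mu\operatorname{sign}(w\cdot\xi_1^\mu)\le2C_0\sqrt{KNM}.$$

All three tools are in Boucheron, Bousquet and Lugosi (2005, sec. 3). Changing one example changes $\Delta$ by at most $K$, so w.h.p. $\Delta\le\mathbb E\Delta+o(N)$ by the bounded differences inequality. The two bounds on $\Delta$ are incompatible when $\alpha>(8C_0)^2$. ∎

## Conclusions and future directions

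At any fixed $K$, exponential volume implies a positive margin, and a positive margin implies flatness. WFM therefore exist all the way up to capacity, although that capacity does not diverge with $K$. Three questions remain open here:

- the limiting value of the capacity;
- whether solutions of superexponentially small volume persist above $\alpha_c(K)$;
- whether the uniformity in $K$, proved for $\tilde{\mathscr V}_1$, also holds for $\mathscr V_1$.

## Appendix: Wide flat minima uniformly in the number of hidden units

### 1. Two elementary estimates

**Volume.** The $\ell_1$ ball of radius $rn$ in $\mathbb R^n$ has volume $(2rn)^n/n!\le(2er)^n$. If $Y\in\mathbb R^N$ has Lebesgue density at most $e^{CN}$, then for $\zeta,\theta\in(0,1]$,

$$P\big(\text{all }\|Y_\ell\|_1\le2n,\ \text{and }\|Y_\ell\|_1\le2\zeta n\text{ for at least }\theta K\text{ units}\big)\le(8e^{C+1}\zeta^\theta)^N. \tag{A1}$$

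To apply this to weights, multiply each unit by an independent radius with density $nr^{n-1}$ on $[0,1]$. This changes no vote. It turns $\nu$ into the uniform measure on a product of balls, whose volume is at least $1$. A density bound relative to $\nu$ then becomes a Lebesgue density bound.

**Fields.** Fix $\zeta,L>0$, and suppose $|w|\le\sqrt n$ and $\|w\|_1\ge\zeta n$. Let the $\xi_i$ be independent signs with $|\mathbb E\xi_i|\le L/\sqrt n$, and put $x=w\cdot\xi/\sqrt n$. Uniformly as $n\to\infty$,

$$P(|x|\le\delta)\le\frac{2\delta}\zeta+o(1),\qquad \mathbb E\operatorname{sign}x\ge c(\zeta,L)\,\mathbb Ex-o(1)\quad\text{if }\mathbb Ex\ge0, \tag{A2}$$

with $c(\zeta,L)>0$.

To see this, note that at most $n^{1/3}$ coordinates have $|w_i|>n^{1/3}$, and their $\ell_1$ mass is at most $n^{2/3}$. Making their signs unbiased changes the law of $x$ by $o(1)$ in total variation, and its mean by $o(1)$. The other coordinates contribute a variance $\omega\in[\zeta^2/2,1]$ by Cauchy–Schwarz, and the Berry–Esseen theorem applies to them.

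Thus the distribution function of $x$ is within $o(1)$ of that of $\mathbb Ex+x_0+\sqrt\omega\,g$. Here $x_0$ is symmetric with $\mathbb Ex_0^2\le1$, and $g$ is an independent standard Gaussian. The density of $x_0+\sqrt\omega\,g$ is even, is at most $1/\zeta$, and is bounded below on $[-L,L]$. Since $|\mathbb Ex|\le L$, both claims follow.

### 2. Adding one pattern

The next lemma is an analogue for the committee machine of a half-space estimate of Talagrand (1999); see also Nakajima and Sun (2023). We prove it with a sequential coupling of Knothe–Rosenblatt type.

**Lemma 3.** *For each $C$ there is $c>0$, independent of $K$, such that the following holds for $N\ge N_0(K,C)$. Let $\pi$ be a probability measure with $d\pi/d\nu\le e^{CN}$. Let $p$ be the $\pi$-measure of the weights that classify a fresh random example correctly. Then*

$$P(p<e^{-t-2})\le4e^{-ct}\qquad\text{for }1\le t\le t_N:=\frac2c\ln N .$$

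*Proof.* By symmetry take the label to be $+1$. Rescale the weights as above and order their $N$ coordinates. Let $m_i$ be a median of $W_i$ given the earlier coordinates, and set $Y_i=W_i-m_i$ and $s_i=\operatorname{sign}Y_i$. Given the past, each $s_i$ is unbiased. The triangular map $W\mapsto Y$ preserves Lebesgue measure, so (A1) applies to $Y$. In each unit,

$$s_\ell\cdot w_\ell=\|Y_\ell\|_1+R_\ell,\qquad R_\ell=\sum_{i\in\ell}s_im_i .$$

The sum $R_\ell$ is a martingale, and $m_i^2\le2\,\mathbb E[W_i^2\mid\text{past}]$. The square function inequality and the dual Doob inequality (Burkholder, 1973) give, with absolute constants,

$$\mathbb ER_\ell^6\lesssim\mathbb E\Big(\sum_{i\in\ell}m_i^2\Big)^3\lesssim\mathbb E|w_\ell|^6\le n^3 .$$

Choose $\zeta=\zeta(C)$ so that (A1) is at most $e^{-N}$ for $\theta=1/4$. Choose $\zeta'=\zeta'(C,K)\le\zeta$ likewise for $\theta=1/K$. With probability $1-O(n^{-3})$, all $|R_\ell|\le\zeta'n$, and then all $\|Y_\ell\|_1\le2n$. So, outside an event of probability $N^{-2}$, every unit has $s_\ell\cdot w_\ell\ge\zeta'n$, and at least $3K/4$ *good* units have $s_\ell\cdot w_\ell\ge\zeta n$. These are also lower bounds on $\|w_\ell\|_1$.

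Put $h=\sqrt{t/N}$, and couple $W$ with $\xi$ through the joint law

$$\pi(dW)\,2^{-N}\prod_i(1+hs_i\xi_i).$$

The marginals are $\pi$ and the uniform law. Given $W$, the $\xi_i$ are independent with means $hs_i$. Outside the exceptional event, every field therefore has positive mean, and the good ones have mean at least $\zeta\sqrt{t/K}$. Set $L=4/\zeta$ and distinguish two cases.

- If $t\le L^2K$, then (A2) shows that the independent votes have total mean at least $c_1\sqrt{tK}$, where $c_1>0$ depends only on $C$. By Hoeffding's inequality, the output is wrong with probability at most $e^{-c_1^2t/2}$.
- If $t>L^2K$, Hoeffding's inequality shows that each good unit votes $-1$ with probability at most $e^{-\zeta^2t/(2K)}$. An error needs at least $K/4$ such votes, so it has probability at most $2^Ke^{-\zeta^2t/8}\le e^{-\zeta^2t/16}$.

The total error probability is thus at most $e^{-ct}+N^{-2}\le2e^{-ct}$. By Markov's inequality, outside a set of $\xi$ of probability $4e^{-ct}$, the conditional probability of a correct output given $\xi$ is at least $1/2$. The conditional density of $W$ relative to $\pi$ has second moment $(1+h^2)^N\le e^t$. Cauchy–Schwarz now gives $1/4\le pe^t$. ∎

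### 3. The lower bound on the capacity

Add the patterns one at a time. Let $p_j$ be the fraction of the current solutions that survives pattern $j$, and set $p_j=1$ once the volume has fallen below $e^{-N}$. Lemma 3 applies with $C=1$.

W.h.p. no $\ln(1/p_j)$ exceeds $t_N+2$. Truncated at that level, these variables have conditional means at most an absolute constant $c_0$. By Azuma's inequality, their sum is w.h.p. at most $2c_0M$. For $\alpha\le\alpha_-:=1/(2c_0)$ the volume therefore never falls below $e^{-N}$. This completes Theorem 2(a).

### 4. Proof of Theorem 2(b)

All parameters below are chosen independently of $K$.

**Allowing a few errors adds little volume.** Let $Z_j$ be the $\nu$-integral in which patterns $1,\dots,j$ must be correct and each later error costs a factor $e^{-\beta}$. Thus $Z_M=V$. Delete the factor of pattern $j$ and normalize. The resulting measure is independent of that pattern; let $p_j$ be its probability of classifying it correctly. Then

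$$Z_{j-1}/Z_j\le1+e^{-\beta}/p_j .$$

If the normalizing constant is below $e^{-CN}$, redefine $p_j=1$. This never happens when $V\ge e^{-CN}$, and it makes Lemma 3 applicable to every $p_j$.

As before, w.h.p. no $\ln(1/p_j)$ exceeds $t_N+2$. After truncation at that level, $\mathbb E\ln(1+e^{-\beta}/p_j)\to0$ as $\beta\to\infty$, uniformly in $j$, $K$ and $N\ge N_0(K,C)$. By Markov's inequality we can fix $\beta>0$ so that, outside an event of probability $\varepsilon/2$, the bound $V\ge e^{-CN}$ implies $Z_0\le e^{\varepsilon N/3}V$.

Put $\eta=\varepsilon/(3\alpha\beta)$, and let $G$ be the set of weights with at most $\eta M$ errors. Under the same conditions,

$$\nu(G)\le e^{\beta\eta M}Z_0\le e^{2\varepsilon N/3}V. \tag{A3}$$

**A reference near a solution makes few errors.** This is the noise stability of majority (Benjamini, Kalai and Schramm, 1999), which we check directly. Choose $\theta<1/4$ so small that $2^M(2\sqrt\theta)^{\eta M}\le e^{-(C+1)N}$. By (A1) we can choose $\zeta$ so that, outside a set of $U$ of measure $e^{-(C+1)N}$, all but $\theta K$ units have $\|u_\ell\|_1\ge\zeta n$.

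Fix such a $U$ and one replica $W$ from (1). On a random pattern, (A2) and Chebyshev's inequality show that each of these units votes differently under $U$ and $W$ with probability at most

$$2\delta/\zeta+2(1-\sqrt q)/\delta^2+o(1).$$

Choose $\delta$, and then $q_0$, to make this at most $\theta$. The set $D$ of differing votes then has expected size at most $2\theta K$.

Given $D$, the votes of $U$ are independent and unbiased, by the symmetries $\xi_\ell\mapsto-\xi_\ell$. The two outputs differ only if $|\sum_{\ell\notin D}\tau_\ell|<|\sum_{\ell\in D}\tau_\ell|$. A sum of $m$ independent signs has atoms at most $1/\sqrt m$ and mean absolute value at most $\sqrt m$. So this event has probability at most $\sqrt{2|D|/K}$, a bound that is trivial for $|D|>K/2$. Each pattern therefore gives different outputs with probability at most $2\sqrt\theta$, independently of the other patterns.

Let $\rho(U)$ be the probability that one replica around $U$ is a solution. If $W$ is a solution and $U\notin G$, their outputs differ on more than $\eta M$ patterns. Our choice of $\theta$ gives

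$$\mathbb E\int_{G^c}\rho\,d\nu\le2e^{-(C+1)N}.$$

By Markov's inequality, this integral is w.h.p. at most $e^{-CN}/2$.

**Conclusion.** Suppose $V\ge e^{-CN}$ and that both estimates hold. Since $\int\rho\,d\nu=V$, we have $\int_G\rho\,d\nu\ge V/2$. Jensen's inequality and (A3) give

$$\tilde F_y=\int\rho^y\,d\nu\ \ge\ \frac V2\Big(\frac{V}{2\nu(G)}\Big)^{y-1}\ \ge\ 2^{-y}e^{-CN}e^{-2\varepsilon Ny/3}.$$

Taking logarithms and dividing by $Ny$ proves the claim for large $N$. ∎

## References

- E. Abbe, S. Li and A. Sly (2022), Proc. STOC; arXiv:2111.03084.
- C. Baldassi, A. Ingrosso, C. Lucibello, L. Saglietti and R. Zecchina (2015), Phys. Rev. Lett. 115, 128101.
- C. Baldassi, C. Lauditi, E. M. Malatesta, G. Perugini and R. Zecchina (2021), Phys. Rev. Lett. 127, 278301; arXiv:2107.01163.
- C. Baldassi, F. Pittorino and R. Zecchina (2020), Proc. Natl. Acad. Sci. 117, 161; arXiv:1905.07833.
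- R. Baraniuk, M. Davenport, R. DeVore and M. Wakin (2008), Constr. Approx. 28, 253.
- D. Barbier, A. El Alaoui, F. Krzakala and L. Zdeborová (2023), arXiv:2310.02850.
- E. Barkai, D. Hansel and H. Sompolinsky (1992), Phys. Rev. A 45, 4146.
- I. Benjamini, G. Kalai and O. Schramm (1999), Publ. Math. IHÉS 90, 5.
- S. Boucheron, O. Bousquet and G. Lugosi (2005), ESAIM Probab. Stat. 9, 323.
- D. L. Burkholder (1973), Ann. Probab. 1, 19.
- E. Candès, J. Romberg and T. Tao (2006), Comm. Pure Appl. Math. 59, 1207.
- E. Gardner (1988), J. Phys. A 21, 257.
- A. Giannopoulos (1997), Studia Math. 122, 225.
- G. J. Mitchison and R. M. Durbin (1989), Biol. Cybern. 60, 345.
- R. Monasson and R. Zecchina (1995), Phys. Rev. Lett. 75, 2432.
- A. Montanari and K. Zhou (2022), arXiv:2206.06526.
- S. Nakajima and N. Sun (2023), *Sharp threshold sequence and universality for Ising perceptron models*, Proc. SODA.
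- *Query Complexity and Noise Sensitivity Share a Threshold in the Binary Perceptron* (2026), arXiv:2612.24697.
- Z. Šidák (1967), J. Amer. Statist. Assoc. 62, 626.
- M. Stojnic (2023), arXiv:2312.08257.
- M. Talagrand (1999), Random Struct. Algorithms 15, 436.
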